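\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep, label={\rm(\roman*)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\menge}[2]{\{{#1}~\big|~{#2}\}}
\newcommand{\scal}[2]{\langle {#1},{#2} \rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\RP}{\mathbb{R}_+}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\GL}{\operatorname{GL}}

\begin{document}

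\title{The Douglas--Rachford algorithm\\ for a polytope and a doubleton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hyperplane and two points on opposite sides of it, Bauschke, Dao and Lindstrom showed that a single ratio of distances determines whether the Douglas--Rachford algorithm cycles and how often it selects each point. We show that no such description survives when the hyperplane is replaced by a convex polytope. All our results concern sequences that never meet a tie between the two points. In $\RR^3$, we give an integer polytope with five vertices and an integer doubleton for which the number of selection patterns grows exponentially, almost no starting point in a certain open set leads to cycling, and the selection frequencies need not exist. For a polyhedron in the plane, exponential growth from a bounded set of starting points is impossible. In $\RR^4$, we construct one polytope with real algebraic vertices, containing exactly one of the two points, for which convergence and cycling from a given rational starting point are undecidable.
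\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary: 47H10, 49M27; Secondary: 03D35, 37B40, 65K05, 90C26.

\noindent{\bfseries Keywords:}
chaos, counter machine, cycling, doubleton, Douglas--Rachford algorithm, feasibility problem, polytope, projector, undecidability
}

\section{Introduction}
\label{s:intro}

The Douglas--Rachford (DR) algorithm \cite{DR56} converges whenever it is applied to two intersecting closed convex subsets of a Euclidean space \cite{LM79}. It is also a successful heuristic when one of the sets is finite \cite{ERT07}. The smallest departure from convexity is a doubleton, and Bauschke, Dao and Lindstrom \cite{BDL19} analyzed the case when the other set is a hyperplane passing strictly between the two points. They proved that cycling occurs exactly when the ratio of the distances from the points to the hyperplane is rational \cite[Theorem~4.1]{BDL19}, and that each point is selected with a limiting frequency \cite[Proposition~4.1]{BDL19}. Under additional assumptions they also found the iterates in closed form.

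Our \emph{goal} is to find out how much of this picture is owed to the doubleton. We keep the two points and replace the hyperplane by a convex polyhedron. The outcome depends on the dimension. In the plane, the number of patterns in which the two points are selected, without ties and from a bounded set of starting points, grows \emph{subexponentially} (Theorem~\ref{t:plane}). In $\RR^3$ it can grow \emph{exponentially}: for an explicit inconsistent problem with integer data, both cycling and the existence of frequencies fail (Theorem~\ref{t:chaos}). In $\RR^4$, for one fixed consistent problem with algebraic data, convergence and cycling are \emph{undecidable} properties of a rational starting point (Theorem~\ref{t:main} and Corollary~\ref{c:undecidable}). Hence there is no effective cycling criterion for a polytope and a doubleton.

The closest earlier results on finite sets that we know of are local convergence near strong fixed points \cite{BN14}, global results for a halfspace or a hyperplane \cite{ABT16,BD17}, and the examples of short cycles in these three papers. Complicated behaviour has been observed numerically, for instance in \cite{ERT07} and \cite{BLSSS18}. We are not aware of an earlier proof of exponential complexity or of undecidability for a convex set and a doubleton.

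We borrow several ideas from the theory of piecewise affine maps. The planar bound uses the multiplicity method of Buzzi \cite{Buz01}. Kruglikov and Rypdal \cite{KR06} discovered that a piecewise contraction can have positive entropy when its orbits approach a discontinuity, and this is the mechanism of our example in $\RR^3$. The simulation of machines by piecewise affine maps goes back to \cite{Moo90} and \cite{KCG94}; see also \cite{BBKPT01}. Our task is to produce these phenomena with the projector onto a single convex set and a choice between two translations.

Section~\ref{s:setup} fixes notation and contains two lemmas. Sections~\ref{s:plane}, \ref{s:chaos} and \ref{s:undecidable} deal with dimensions two, three and four, and they are independent of each other. Section~\ref{s:conclusion} lists some remaining questions.

\section{The set up}
\label{s:setup}

Our standing assumptions are that $X$ is a Euclidean space and that
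\begin{equation}
\boxed{\ A\subseteq X \text{ is a nonempty convex polyhedron},\qquad B=\{b_1,b_2\}\subseteq X,\quad b_1\neq b_2.\ }
\end{equation}
A \emph{polytope} is a bounded convex polyhedron. We write $P_A$ for the projector, $R_A:=2P_A-\Id$ for the reflector, and $N_A(a)$ for the normal cone at $a\in A$. Recall from \cite{BC17} that $P_A$ and $\Id-P_A$ are firmly nonexpansive, that $R_A$ is nonexpansive, and that $a=P_Ax$ if and only if $x-a\in N_A(a)$.

The \emph{DR operator} is $T:=\frac12(\Id+R_BR_A)=\Id-P_A+P_BR_A$, and a \emph{DR sequence} satisfies $x_{n+1}\in Tx_n$ for all $n\in\NN=\{0,1,\dots\}$. In terms of the continuous function
\begin{equation}
\Delta(x):=\scal{R_Ax-\tfrac12(b_1+b_2)}{b_2-b_1},
\end{equation}
the iteration reads
\begin{equation}
\label{e:DR}
\boxed{\ x_{n+1}=x_n-P_Ax_n+b_{k(n+1)},\qquad
k(n+1)=\begin{cases}1&\text{if }\Delta(x_n)<0,\\ 2&\text{if }\Delta(x_n)>0.\end{cases}\ }
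\end{equation}
If $\Delta(x_n)=0$, then there is a \emph{tie} and both values are allowed. A DR sequence without ties is \emph{tie-free}; it is then the only DR sequence with its starting point. We call $k(1)k(2)\cdots$ the \emph{itinerary} and $P_Ax_n$ the \emph{shadow} of $x_n$. For $U\subseteq X$, let $\mathcal N_U(n)$ be the number of words $k(1)\cdots k(n)$ produced by tie-free DR sequences that start in $U$.

The standard unit vectors are $e_1,e_2,\dots$, and $t^+:=\max\{t,0\}$. For a closed convex cone $L$ we set
\begin{equation}
Q_L:=\Id-P_L.
\end{equation}
This map is nonexpansive and positively homogeneous; in particular, $\|Q_Lv\|\leq\|v\|$. Our first lemma is a form of the well-known reduction lemma for polyhedra (see \cite[Section~2E]{DR14}).

\begin{lemma}
\label{l:local}
Suppose that $A$ is a polytope, that $a\in A$, and that $\nu\in N_A(a)$. Let $L$ be the cone generated by $E-a$, where $E:=\menge{y\in A}{\scal{\nu}{y-a}=0}$. Then, for all sufficiently small $v\in X$,
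\begin{equation}
P_A(a+\nu+v)=a+P_Lv\quad\text{and}\quad(\Id-P_A)(a+\nu+v)=\nu+Q_Lv.
\end{equation}
\end{lemma}
\begin{proof}
Put $w:=P_Lv$. Since $E$ is a polytope and $\|w\|\leq\|v\|$, we have $a+w\in E$ for small $v$. It remains to check that $\scal{\nu+v-w}{y-a-w}\leq0$ for each vertex $y$ of $A$. If $y\in E$, then the left side equals $\scal{v-w}{(y-a)-w}$, which is nonpositive because $y-a\in L$. If $y\notin E$, then it tends to $\scal{\nu}{y-a}<0$ as $v\to0$.
\end{proof}

\begin{lemma}
\label{l:capture}
Suppose that $b_2\in A$ and that $\|x_0-b_2\|<\frac12\|b_1-b_2\|$. Then $(x_n)_\nnn$ is tie-free and converges finitely to a point whose shadow is $b_2$.
\end{lemma}
\begin{proof}
Translate so that $b_2=0$. Since $\|R_Ax_0\|\leq\|x_0\|$, the only nearest point of $B$ to $R_Ax_0$ is $b_2$. Thus $x_1=x_0-P_Ax_0$ and $\|x_1\|^2+\|P_Ax_0\|^2\leq\|x_0\|^2$. By induction the same holds at each step, so $P_Ax_n\to0$. As $A$ is polyhedral, $N_A(a)\subseteq N_A(0)$ for all $a\in A$ near $0$. For large $n$ we get $x_{n+1}\in N_A(P_Ax_n)\subseteq N_A(0)$, whence $P_Ax_{n+1}=0$ and $x_{n+2}=x_{n+1}$.
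\end{proof}

\section{Polyhedron and doubleton in $\RR^2$: subexponential growth}
\label{s:plane}

Piecewise affine contractions of the plane can have positive entropy \cite{KR06}. The DR operator is more restricted, because each of its linear parts is either the identity or singular.

\begin{theorem}[subexponential growth]
\label{t:plane}
Suppose that $X=\RR^2$. Let $U\subseteq X$ be bounded and let $\gamma>1$. Then $\mathcal N_U(n)\leq\gamma^n$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
On the set of points whose projection lies in the relative interior of a given face of $A$, the map $\Id-P_A$ is affine and its linear part is an orthogonal projector. We can therefore choose finitely many nonconstant affine functions whose sign patterns divide the plane into convex \emph{cells} with the following properties. On each cell, $\Delta$ has constant sign. On each cell where this sign is nonzero, which we call a \emph{good} cell, $T$ agrees with an affine map whose linear part is $\Id$, $0$, or $v\mapsto\scal{v}{w}w$ with $\|w\|=1$. We also include all these functions $\scal{\cdot}{w}$ in the family.

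The sign patterns of the linear parts of the chosen functions divide the plane into finitely many cones, say $M$ of them. Two observations follow.
\begin{enumerate}[label={\rm(\alph*)}]
\item For each point $y$ and each of the cones $K$, the points $y+v$ with $v\in K$ sufficiently small lie in a single cell.
\item Each linear part of $T$ maps each of the cones into one of the cones. Indeed, $\scal{\cdot}{w}$ has constant sign on $K$, so in the rank-one case the image is $\{0\}$ or an open ray.
\end{enumerate}

Fix $m\geq1$. For a list $C=(C_0,\dots,C_{m-1})$ of good cells, let $D_C$ be the set of all $x$ with $T^jx\in C_j$ for $0\leq j<m$. The closure of $D_C$ is a polyhedron, the first $m$ letters of the itinerary are constant on $D_C$, and $T^m$ is nonexpansive on $D_C$.

Fix also a point $x$ and a cone $K$. By (a), (b) and induction on $j$, as long as only good cells have been met, we have $T^j(x+v)=y_j+\Lambda_jv$ for all small $v\in K$, where $y_j$ is independent of $v$ and the linear map $\Lambda_j$ sends $K$ into one of the cones. So these points $x+v$ meet at most one set $D_C$. Consequently, $x$ belongs to the closures of at most $M$ of the sets $D_C$.

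If nonempty polyhedra $Y_0,\dots,Y_M$ have no common point, then the infimum of $\max_{i,j}\|y_i-y_j\|_\infty$ over $y_i\in Y_i$ is positive, since this linear program attains its value. Hence there is $\delta>0$ such that each set of diameter at most $\delta$ meets at most $M$ of the sets $D_C$. The images of the resulting pieces under $T^m$ again have diameter at most $\delta$. Covering $U$ by $c$ sets of diameter at most $\delta$, we obtain $\mathcal N_U(n)\leq cM^{\lceil n/m\rceil}$ for all $n$. Since $M$ does not depend on $m$, we may choose $m$ with $M^{1/m}<\gamma$.
\end{proof}

\section{Polytope and doubleton in $\RR^3$: chaos}
\label{s:chaos}

In this section $X=\RR^3$,
\begin{equation}
\boxed{\ A=\conv\{a_1,\ a_2,\ a_3,\ a_2+l_2,\ a_3+l_3\},\qquad b_1=(0,0,0),\qquad b_2=(324,72,0),\ }
\end{equation}
where
\begin{equation}
a_1=(98,36,0),\quad a_2=(249,36,0),\quad a_3=(55,0,0),\quad l_2=(3,-1,4),\quad l_3=(2,2,1).
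\end{equation}
The first coordinates show that $A\cap B=\varnothing$. If $R_Ax=(r_1,r_2,r_3)$, then $\Delta(x)/36=9r_1+2r_2-1530$.

The table below lists eight points $y_i$, with the third coordinate $0$ omitted, and the cones $L$ of Lemma~\ref{l:local}. The projection and the cone in each row are verified by evaluating $\scal{\nu_i}{\cdot-P_Ay_i}$ at the five vertices.
\begin{equation}
\label{e:table}
\begin{array}{c|c|c|c|c|r|l}
i&y_i&P_Ay_i&\nu_i=y_i-P_Ay_i&L&\Delta(y_i)/36&\text{successor}\\ \hline
0&(0,189)&a_1&(-98,153)&\{0\}&0&y_1\ (k=1),\ y_3\ (k=2)\\ \hline
1&(-98,153)&a_3&(-153,153)&\RP l_3&36&y_2\\
2&(171,225)&(171,36)&(0,189)&\RR e_1&-297&y_0\\ \hline
3&(226,225)&(226,36)&(0,189)&\RR e_1&198&y_4\\
4&(324,261)&a_2&(75,225)&\RP l_2&-342&y_5\\
5&(75,225)&a_1&(-23,189)&\{0\}&-747&y_6\\
6&(-23,189)&a_1&(-121,153)&\{0\}&207&y_7\\
7&(203,225)&(203,36)&(0,189)&\RR e_1&-9&y_0
\end{array}
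\end{equation}
Thus two loops, of lengths $3$ and $6$, issue from the tie at $y_0$. Define the words $W_0:=221121$ and $W_1:=121221121$, the interval $J:=\left]-\frac14,\frac25\right[$, and
\begin{equation}
f\colon J\smallsetminus\{0\}\to J\colon u\mapsto
\begin{cases}(25u+4)/(4u+10)&\text{if }u<0,\\ (13u-2)/8&\text{if }u>0.\end{cases}
\end{equation}
Each branch of $f$ is an increasing bijection onto $J$, and $f'\geq 13/8$.

\begin{proposition}
\label{p:return}
For all sufficiently small $s>0$ and all $u\in J\smallsetminus\{0\}$, the DR sequence starting at $y_0+s(0,u,1)$ reaches a point $y_0+s'(0,f(u),1)$ with $0<s'\leq\frac5{13}s$. There is no tie before its arrival, and the letters produced on the way form $W_0$ if $u<0$ and $W_1$ if $u>0$.
\end{proposition}
\begin{proof}
Let $v$ be small. By Lemma~\ref{l:local}, one step takes $y_i+v$ to $y_j+Q_Lv$, where $y_j$ is a successor of $y_i$. In particular the perturbation stays small. For $i\neq0$, the sign of $\Delta(y_i+v)$ is the one in \eqref{e:table}. For $i=0$ and $v=s(0,u,1)$, we have $R_A(y_0+v)=R_Ay_0-v$ and so $\Delta(y_0+v)=-72su$.

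If $u<0$, then the sequence follows the long loop and produces $221121$. As $\scal{v}{l_2}=s(4-u)>0$, it returns with the perturbation
\begin{equation}
\label{e:long}
Q_{\RR e_1}\Big(v-\frac{s(4-u)}{26}\,l_2\Big)=\frac{s}{26}\,(0,\ 25u+4,\ 4u+10).
\end{equation}
If $u>0$, then it follows the short loop, produces $121$, and returns with
\begin{equation}
Q_{\RR e_1}\Big(v-\frac{s(2u+1)}{9}\,l_3\Big)=\frac{s}{9}\,(0,\ 5u-2,\ 8-2u).
\end{equation}
Here $(5u-2)/(8-2u)\in\left]-\frac14,0\right[$, so the long loop comes next. By \eqref{e:long}, it leads to the perturbation $\frac{s}{26}(0,13u-2,8)$.
\end{proof}

\begin{theorem}[chaos with integer data]
\label{t:chaos}
There is a nonempty bounded open set $U\subseteq\RR^3$ for which the following hold.
\begin{enumerate}
\item\label{t:chaos_all}
If $(\sigma_j)_{j\geq1}$ is a sequence in $\{0,1\}$ that is not eventually constant, then $1W_{\sigma_1}W_{\sigma_2}\cdots$ is the itinerary of a tie-free DR sequence starting in $U$. In particular, $\mathcal N_U(9n+1)\geq2^n$ for all $n$.
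\item\label{t:chaos_ae}
For almost every starting point in $U$, the DR sequence is tie-free and its itinerary is not eventually periodic. In particular, it does not cycle.
\item\label{t:chaos_freq}
For a dense set of starting points in $U$, the DR sequence is tie-free, the proportion of the letter $2$ in $k(1)\cdots k(n)$ has lower limit $\frac49$ and upper limit $\frac12$, and the means $\frac1n\sum_{j<n}P_Ax_j$ diverge.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $U:=\menge{y_2+(t,su,s)}{|t|<\varepsilon,\ 0<s<\varepsilon,\ u\in J}$ with $\varepsilon>0$ small. The first step produces the letter $1$ and leads to $y_0+s(0,u,1)$. Suppose that the $f$-orbit of $u$ avoids $0$, which excludes only countably many $u$. By Proposition~\ref{p:return}, the DR sequence is then bounded and tie-free. Its itinerary is $1W_{\sigma_1}W_{\sigma_2}\cdots$, where $\sigma_j=0$ if $f^{j-1}(u)<0$ and $\sigma_j=1$ otherwise. Let $g_0\colon\overline J\to[-\frac14,0]$ and $g_1\colon\overline J\to[0,\frac25]$ be the inverse branches of $f$. They are contractions.

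\ref{t:chaos_all}: Given $(\sigma_j)$, let $u_j$ be the unique point of $\bigcap_{n\geq j}g_{\sigma_j}\cdots g_{\sigma_n}(\overline J)$, so that $u_j=g_{\sigma_j}(u_{j+1})$. If $u_j$ is an endpoint of $J$, then $\sigma_j=\sigma_{j+1}=\cdots$. If $u_j=0$, then $u_{j+1}$ is an endpoint. Both cases are excluded, so $u=u_1$ gives the required itinerary. The bound on $\mathcal N_U$ follows since $W_0$ and $W_1$ have length at most $9$ and begin with different letters.

\ref{t:chaos_ae}: We use the standard distortion argument. Since $g_0,g_1$ are contractions and $\ln g_0',\ln g_1'$ are Lipschitz, the ratio $\max g'/\min g'$ is bounded uniformly over all compositions $g$ of $g_0$ and $g_1$. So for every binary word $w$ there is $c_w>0$ such that, among the points $u$ with any prescribed initial digits $\sigma_1,\dots,\sigma_n$, a proportion of at least $c_w$ continues with $w$. The points whose digits never contain $w$ therefore have measure at most $(1-c_w)^j$ for every $j$. Hence, for almost every $u$, the itinerary contains arbitrarily long powers of both $W_0$ and $W_1$. The letter $2$ has proportion $\frac12$ in $W_0$ and $\frac49$ in $W_1$, so the itinerary is not eventually periodic.

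\ref{t:chaos_freq}: In \ref{t:chaos_all}, take an arbitrary finite word followed by alternating blocks of zeros and ones whose lengths increase sufficiently fast. The corresponding points $u$ are dense in $J$, and the proportions behave as claimed. Finally, \eqref{e:DR} gives $\frac1n\sum_{j<n}P_Ax_j=\frac1n(x_0-x_n)+\frac1n\sum_{j=1}^nb_{k(j)}$.
\end{proof}

\section{Polytope and doubleton in $\RR^4$: undecidability}
\label{s:undecidable}

For the rest of the paper,
\begin{equation}
\boxed{\ X=\RR^4,\quad b_1=-7e_1,\quad b_2=7e_1,\quad \Pi:=\operatorname{span}\{e_1,e_2\},\quad V:=\operatorname{span}\{e_1,e_2,e_3\}.\ }
\end{equation}
We write points of $\Pi$ as pairs and points of $V$ as triples. Note that $\Delta(x)=14\scal{R_Ax}{e_1}$. We also set
\begin{equation}
\Sigma:=\{(-1,1),\ (-7,4)\}\subseteq\Pi.
\end{equation}

The polytope will be built around a long cycle in $\Pi$ that passes through exactly one tie. Short edges attached at the shadows of the cycle act on nearby points by Lemma~\ref{l:local}, so that one turn around the cycle performs one step of a computation. When the computation halts, the tie is passed on the other side and the sequence converges.

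We start with the cycle. Its shadows must be distinct vertices, and its normals must come close to any prescribed list of elements of $\Sigma$.

\begin{proposition}
\label{p:clock}
Let $\omega_1,\dots,\omega_p\in\Sigma$ and let $\varepsilon>0$. Then there exist $N\geq2$, rational points $a_i,\nu_i\in\Pi$, and letters $\kappa(i)\in\{1,2\}$, with indices taken modulo $N$, such that the following hold.
\begin{enumerate}
\item\label{p:clock_step} $a_{i+1}+\nu_{i+1}=\nu_i+b_{\kappa(i)}$ for all $i$.
\item\label{p:clock_convex} $\scal{\nu_i}{a_j-a_i}<0$ whenever $j\neq i$. Moreover, $\scal{\nu_i}{b_2-a_i}<0$ for all $i$, and $\scal{\nu_i}{b_1-a_i}>0$ for some $i$.
\item\label{p:clock_sign} For $i\neq0$, the number $\scal{a_i-\nu_i}{e_1}$ is negative if $\kappa(i)=1$ and positive if $\kappa(i)=2$. Moreover, $\scal{a_0-\nu_0}{e_1}=0$, $\kappa(0)=1$, and $\|\nu_0\|<3$.
\item\label{p:clock_list} There are $0<i_1<\dots<i_p<N$ with $\|\nu_{i_j}-\omega_j\|<\varepsilon$ for all $j$.
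\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a cycle with three shadows.} For a large integer $m$, put
\begin{equation}
h:=\frac{3}{m^2+1},\quad\delta:=mh,\quad\alpha:=\frac h2,\quad d:=(-2,1),\quad w(r):=(-1,1)+rd,
\end{equation}
so that $\Sigma=\{w(0),w(3)\}$. Define
\begin{equation}
c_0:=b_1-\delta d,\quad c_1:=(\alpha,\ 2+3\delta+\alpha),\quad c_2:=(-6-\alpha,\ 1-3\delta-\alpha).
\end{equation}
Then
\begin{equation}
\label{e:c}
c_1+c_2=3d\quad\text{and}\quad c_2-c_0=(1-\alpha-2\delta)(1,1).
\end{equation}
Let $G:=\{\frac h2,\frac{3h}2,\dots,3-\frac h2\}$ and $G':=\menge{r\in G}{r>3-\delta}$. These sets have $m^2+1$ and $m$ elements, and $3-\delta\notin G$. Consider the following states.
\begin{equation}
\begin{array}{c|c|c|c|c|c|c}
\text{state}&\text{range of }r&a&\nu&\kappa&\scal{a-\nu}{e_1}&\text{successor}\\ \hline
(0,r)&G\smallsetminus G'&c_0&w(r)&1&2(r-3+\delta)&(0,r+\delta)\\
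(0,r)&G'&c_0&w(r)&2&2(r-3+\delta)&(1,r)\\
(1,r)&G'&c_1&w(r)+b_2-c_1&1&h-2(3-r)&(2,r)\\
(2,r)&G'&c_2&w(r-3)&1&-5-\alpha-2(3-r)&(0,r+\delta-3)
\end{array}
\end{equation}
We call the first entry of a state its \emph{type}. Since $m$ and $m^2+1$ are coprime, the rotation $r\mapsto r+\delta\bmod3$ permutes $G$ cyclically. The states thus form one cycle of length $N=m^2+1+2m$. Number them along the cycle, giving the index $0$ to $(1,3-\frac h2)$.

Property \ref{p:clock_step} follows from the definition of $c_0$, from $b_1+b_2=0$, and from \eqref{e:c}. As $m\to\infty$, the points $c_0,c_1,c_2$ tend to $(-7,0),(0,2),(-6,1)$, and the normals of types $1$ and $2$ tend uniformly to $(0,2)$ and $(-1,1)$. Together with the table, this gives \ref{p:clock_sign} for large $m$. Between the indices $0$ and $N$, the parameter of the states of type $0$ sweeps through $\left]0,3\right[$ exactly $m$ times, each time from below $\delta$ to above $3-\delta$. Choosing $i_j$ in the $j$th sweep gives \ref{p:clock_list} for large $m$.

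Next, for large $m$, each state satisfies
\begin{equation}
\label{e:expose}
(\forall y\in\{c_0,c_1,c_2,b_2\}\smallsetminus\{a\})\quad\scal{\nu}{y-a}<0.
\end{equation}
Indeed, \eqref{e:c} yields $\scal{w(r)}{c_2-c_0}=-(1-\alpha-2\delta)r$ for all $r\in\RR$, which settles the cases $\{a,y\}=\{c_0,c_2\}$. In the other cases, the limiting values of $\scal{\nu}{y-a}$ are $-5-12r$ and $-14-28r$ for type $0$; they are $-4$, $-2$ and $-4$ for type $1$; and they are $-5$ and $-14$ for type $2$. Finally, for type $0$ we have $\scal{w(r)}{b_1-c_0}=\delta(3+5r)>0$. So everything holds except that states of the same type share their point $a$.

\emph{Step 2: separating the shadows.} The normals of one type are distinct points on a line with direction $d$ that misses the origin. Hence the vectors $u_i:=\nu_i/\|\nu_i\|$ satisfy
\begin{equation}
\label{e:u}
\scal{\nu_i}{u_j-u_i}<0\quad\text{for distinct states $i,j$ of the same type}.
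\end{equation}
Replace the $u_i$ by nearby rational vectors in $\Pi$ and subtract their mean. Then \eqref{e:u} persists and $\sum_iu_i=0$. For a small rational $\eta>0$ and $0\leq i<N$, set
\begin{equation}
a_i':=a_i+\eta u_i\quad\text{and}\quad\nu_i':=\nu_i+\eta u_0-\eta(u_1+\dots+u_i).
\end{equation}
These points satisfy \ref{p:clock_step}; for $i=N-1$, both sides have changed by $2\eta u_0$. We have $a_0'-\nu_0'=a_0-\nu_0$, and all strict inequalities from Step~1 persist for small $\eta$. For distinct states of the same type, $\scal{\nu_i'}{a_j'-a_i'}=\eta\scal{\nu_i'}{u_j-u_i}<0$ by \eqref{e:u}. The primed points therefore have all the required properties.
\end{proof}

We turn to the edges. A \emph{gate} is a cone of the form $\{0\}$, $\RR l$ or $\RP l$, where $l\in X\smallsetminus\{0\}$. A gate can be attached at $a_i$ only if it is orthogonal to $\nu_i$, and we control $\nu_i$ only approximately. This leads to the following notion.

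A map $F\colon V\to V$ is \emph{programmable} if there are $\omega_1,\dots,\omega_p\in\Sigma$ and $\varepsilon>0$ with this property: for all $\nu_1,\dots,\nu_p\in\Pi$ with $\|\nu_j-\omega_j\|<\varepsilon$, there exist gates $L_j\subseteq\{\nu_j\}^\perp$ and $\rho>0$ such that
\begin{equation}
\label{e:prog}
(\forall v\in V)\quad Q_{L_p}\cdots Q_{L_1}v=\rho F(v).
\end{equation}
By positive homogeneity, compositions of programmable maps are programmable. Gates contained in $\Pi^\perp=\operatorname{span}\{e_3,e_4\}$ are available for every choice of the normals.

For a unit vector $z\in V$ and $c\in\RR$, let $D_z(c)\colon V\to V\colon v\mapsto v+(c-1)\scal{v}{z}z$, and abbreviate $D(c):=D_{e_3}(c)$. Let $K(c)\colon V\to V\colon v\mapsto v+(c-1)v_3^+e_3$. The next lemma rests on the familiar device of turning a vector slowly by successive projections; see \cite{Oik99} for the representation of linear operators as products of projectors.

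\begin{lemma}
\label{l:gates}
The following hold.
\begin{enumerate}
\item\label{l:gates_D} For a unit vector $z\in V$ and $c\in\left]-1,1\right]$, the map $D_z(c)$ is the restriction to $V$ of a product of maps $Q_L$, where the $L$ are lines in $\operatorname{span}\{z,e_4\}$ and the last one applied is $\RR e_4$. Two lines suffice if $c\geq0$.
\item\label{l:gates_K} $K(c)$ is programmable for $c\in[0,1]$ and for $c=-\frac14$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g(\theta):=(\cos\theta)z+(\sin\theta)e_4$ and $l(\theta):=(\sin\theta)z-(\cos\theta)e_4$. Then
\begin{equation}
\scal{g(\varphi)}{l(\theta)}=\sin(\theta-\varphi)\quad\text{and}\quad Q_{\RR l(\theta)}\,g(\varphi)=\cos(\theta-\varphi)\,g(\theta).
\end{equation}
Gates generated by $l(\theta)$ do not affect the component orthogonal to $z$ and $e_4$.

\ref{l:gates_D}: The lines $\RR l(\theta)$ and $\RR l(0)=\RR e_4$, in this order, multiply $z$ by $\cos^2\theta$. The lines $\RR l(j\pi/n)$, $j=1,\dots,n$, multiply $z$ by $-\cos^n(\pi/n)$, which tends to $-1$ as $n\to\infty$. Combining the two gives every $c\in\left]-1,1\right]$.

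\ref{l:gates_K}: Take $z=e_3$, so that all gates lie in $\Pi^\perp$. For $0\leq\varphi\leq\theta\leq\pi$, the map $Q_{\RP l(\theta)}$ fixes $-e_3$ and sends $g(\varphi)$ to $\cos(\theta-\varphi)g(\theta)$. Hence the ray $\RP l(\theta)$ followed by the line $\RR e_4$ gives $K(\cos^2\theta)$, and the rays $\RP l(j\pi/4)$, $j=1,\dots,4$, give $K(-\frac14)$.
\end{proof}

\begin{proposition}
\label{p:linear}
Every $M\in\GL(V)$ is programmable.
\end{proposition}
\begin{proof}
Let $\mathcal S\subseteq\GL(V)$ be the semigroup generated by the maps $\rho D_z(c)$, where $\rho>0$, $c\in\left]-1,1\right]\smallsetminus\{0\}$, and the unit vector $z\in V$ is orthogonal to an element of $\Sigma$.

\emph{Step 1: $\mathcal S$ is dense in $\GL(V)$.} Its closure in $\GL(V)$ is a semigroup that contains the reflections $D_z(-1)$ for these $z$. It thus contains all rotations about the two distinct axes spanned by the elements of $\Sigma$. These rotations generate $\operatorname{SO}(3)$, so the closure contains $\operatorname{O}(3)$. By conjugation, it contains $\rho D_z(c)$ for all unit vectors $z\in V$, all $\rho>0$ and all $c\in\left]0,1\right]$. The singular value decomposition now shows that it is all of $\GL(V)$.

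\emph{Step 2: a representation of $M$ with nine free parameters.} For $S_1,\dots,S_9\in\GL(V)$ and $c\in\left]0,1\right[^9$, put
\begin{equation}
G_j:=D(c_j)S_j\cdots D(c_1)S_1\quad\text{and}\quad\Phi(c):=G_9.
\end{equation}
Then
\begin{equation}
\frac{\partial\Phi}{\partial c_j}(c)=\frac1{c_j}\,\Phi(c)\,G_j^{-1}e_3e_3^{\mathsf T}G_j.
\end{equation}
Fix $c^0\in\left]0,1\right[^9$. At $c=c^0$, suitable $S_j$ make $(G_1,\dots,G_9)$ equal to any prescribed element of $\GL(V)^9$. The conjugates of $e_3e_3^{\mathsf T}$ are the idempotents of rank one, and they span the space of $3\times3$ matrices. So $\Phi'(c^0)$ is invertible for some choice of the $S_j$, and by Step~1 for some choice in $\mathcal S$. Fix such a choice.

Let $O$ be an open neighbourhood of $c^0$ on which $\Phi'$ is invertible. Then $\menge{M\Phi(c)^{-1}}{c\in O}$ is open, so it contains some $S_{10}\in\mathcal S$. We have found $c^*\in\left]0,1\right[^9$ such that
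\begin{equation}
\label{e:regular}
S_{10}\Phi(c^*)=M\quad\text{and}\quad\Phi'(c^*)\text{ is invertible}.
\end{equation}

\emph{Step 3: correcting for the normals.} By Lemma~\ref{l:gates}\ref{l:gates_D}, each $S_j$ is a positive multiple of the restriction to $V$ of a product of maps $Q_{\RR l}$ that ends with $Q_{\RR e_4}$. Each $l$ is orthogonal to some $\omega\in\Sigma$, which we take as its label. Each factor $D(c_j)$ uses two lines in $\Pi^\perp$, whatever the value of $c_j\in\left]0,1\right[$, and we label these arbitrarily. Reading the labels in order of application in $S_{10}\Phi(c)$ gives a list $\omega_1,\dots,\omega_p$.

Now let $\nu=(\nu_1,\dots,\nu_p)\in\Pi^p$ be close to this list. In the products representing the $S_j$, replace each $l$ by its projection onto the corresponding $\{\nu_i\}^\perp$. This leaves $e_4$ unchanged, so the products still map $V$ into $V$. We obtain matrices $S_j(\nu)$ that depend smoothly on $\nu$ and equal $S_j$ at the list of labels. By \eqref{e:regular} and the implicit function theorem, the equation
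\begin{equation}
S_{10}(\nu)D(c_9)S_9(\nu)\cdots D(c_1)S_1(\nu)=M
\end{equation}
has a solution $c\in\left]0,1\right[^9$ for all $\nu$ close enough to the list. This is \eqref{e:prog} for $F=M$.
\end{proof}

A \emph{hinge} is a map $H_{\phi,z}\colon V\to V\colon v\mapsto v+\phi(v)^+z$, where $\phi$ is a nonzero linear functional on $V$ and $z\in V$. A \emph{network} is a finite composition of hinges and invertible linear maps, all with rational coefficients.

\begin{corollary}
\label{c:network}
Every network is programmable.
\end{corollary}
\begin{proof}
We have $K(c)=D(-c)K(1/c)D(-1)$ for $c>1$, and $K(c)=K(-\frac14)K(-4c)$ for $c<0$. So all $K(c)$ are programmable by Lemma~\ref{l:gates}\ref{l:gates_K} and Proposition~\ref{p:linear}. If $\phi(z)\neq0$, choose $M\in\GL(V)$ with third row $\phi$ and with $Mz=\phi(z)e_3$; then $H_{\phi,z}=M^{-1}K(1+\phi(z))M$. If $\phi(z)=0$, choose $z'$ with $\phi(z')=1$; then $H_{\phi,z}=H_{\phi,(z-z')/2}H_{\phi,z'}$, and the previous case applies to both factors.
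\end{proof}

\begin{theorem}[networks as return maps]
\label{t:realize}
Let $F$ be a network. Then there exist a polytope $A\subseteq\RR^4$ with real algebraic vertices and $A\cap B=\{b_2\}$, distinct rational points $y_0,\dots,y_{N-1}\in\Pi$ with $N\geq2$, and numbers $\rho,r>0$ such that $\rho F$ is nonexpansive and the following hold whenever $x_0=y_0+v$ with $v\in\RR^4$ and $\|v\|<r$.
\begin{enumerate}
\item\label{t:realize_go} If $v_1>0$, then for $0\leq i<N$ there is no tie at $x_i$, $P_Ax_i\neq b_2$, and $\|x_i-y_i\|\leq\|v\|$. Moreover,
\begin{equation}
x_N=y_0+\rho F(P_Vv).
\end{equation}
\item\label{t:realize_stop} If $v_1<0$, then $(x_n)_\nnn$ is tie-free and converges finitely to a point whose shadow is $b_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{c:network}, $F$ is programmable. Put one more element of $\Sigma$ in front of its list and apply Proposition~\ref{p:clock}. Let $L_{i_1}:=\RR e_4$, let $L_{i_2},L_{i_3},\dots$ be gates as in \eqref{e:prog}, and let $L_i:=\{0\}$ for all other indices, including $i=0$. Then
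\begin{equation}
\label{e:product}
L_i\subseteq\{\nu_i\}^\perp\ \text{ for all $i$},\quad\text{and}\quad Q_{L_{N-1}}\cdots Q_{L_0}=\rho F\circ P_V\ \text{ on $X$}.
\end{equation}
In particular, $\rho F$ is nonexpansive. Keep fixed which gates are lines, rays or $\{0\}$. The unit generators of the gates and the numbers $\rho>0$ that satisfy \eqref{e:product} form a nonempty set defined by a first-order formula with rational coefficients. By the Tarski--Seidenberg transfer principle \cite[Chapter~5]{BCR98}, such a set contains a point with real algebraic coordinates. We use the gates given by such a point.

For a small rational $\tau>0$, define
\begin{equation}
\label{e:A}
E_i:=a_i+\menge{l\in L_i}{\|l\|\leq\tau},\quad A:=\conv\big(\{b_2\}\cup E_0\cup\dots\cup E_{N-1}\big),\quad y_i:=a_i+\nu_i.
\end{equation}
Each $E_i$ is a point or a segment, so $A$ is a polytope with algebraic vertices. By Proposition~\ref{p:clock}\ref{p:clock_convex} and \eqref{e:product}, the function $\scal{\nu_i}{\cdot-a_i}$ vanishes on $E_i$ and is negative at $b_2$ and on every other $E_j$. Thus $\nu_i$ exposes the face $E_i$ of $A$, and $b_1\notin A$. The $y_i$ are distinct because their shadows $a_i$ are. By Lemma~\ref{l:local}, there is $r\in\left]0,1\right[$ such that, for all $i$ and all $\|w\|<r$,
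\begin{equation}
\label{e:localA}
P_A(y_i+w)\in E_i\quad\text{and}\quad(\Id-P_A)(y_i+w)=\nu_i+Q_{L_i}w.
\end{equation}
By Proposition~\ref{p:clock}\ref{p:clock_sign}, after decreasing $r$, the letter selected at $y_i+w$ for $i\neq0$ is $\kappa(i)$, without a tie. Since $L_0=\{0\}$, we also have $\Delta(y_0+v)=-14v_1$.

\ref{t:realize_go}: The first letter is $1=\kappa(0)$. Induction based on \eqref{e:localA} and Proposition~\ref{p:clock}\ref{p:clock_step} gives $x_i=y_i+Q_{L_{i-1}}\cdots Q_{L_0}v$ for $1\leq i\leq N$, where $y_N=y_0$. Now use \eqref{e:product} and $b_2\notin E_i$.

\ref{t:realize_stop}: The first letter is $2$, so $\|x_1-b_2\|=\|\nu_0+v\|<4$. Lemma~\ref{l:capture} applies from $x_1$ on.
\end{proof}

It remains to choose the network. A \emph{two-counter machine} has configurations $(q,n_1,n_2)$ with a state $q\in\{-1,0,\dots,\bar q\}$ and counters $n_1,n_2\in\NN$. It halts when $q=-1$. Otherwise it moves to a new state and adds $-1$, $0$ or $1$ to each counter. The move depends only on $q$ and on which counters are zero, and a zero counter is never decreased.

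\begin{fact}[Minsky \cite{Min67}]
\label{f:minsky}
There is a two-counter machine for which the set of all $n\in\NN$ such that it halts when started at $(0,n,0)$ is undecidable.
\end{fact}

We represent a configuration by the rectangle
\begin{equation}
Z(q,n_1,n_2):=\menge{(3q+4^{-n_1}s,\ 4^{-n_2}t,\ 1)}{s,t\in\left]1,2\right[}\subseteq V.
\end{equation}
On this rectangle the first coordinate is negative if $q=-1$ and positive otherwise.

\begin{lemma}
\label{l:machine}
For every two-counter machine there is a network that maps the rectangle of each nonhalting configuration onto the rectangle of its successor, preserving the parameters $s$ and $t$.
\end{lemma}
\begin{proof}
Identify $(\xi,\zeta)\in\RR^2$ with $(\xi,\zeta,1)\in V$, and call a self-map of this plane \emph{admissible} if it is the restriction of a network. All data below are rational, and piecewise affine functions are continuous with finitely many pieces. Invertible affine maps are admissible, and so are the maps $y\mapsto y+\psi(y)^+z$ with $\psi$ affine and $z\in\RR^2$. By treating one breakpoint at a time, we see that the following are admissible:
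\begin{enumerate}[label={\rm(\alph*)}]
\item $(\xi,\zeta)\mapsto(\xi+g(\zeta),\zeta)$, where $g$ is piecewise affine;
\item $(\xi,\zeta)\mapsto(g(\xi),\zeta)$, where $g$ is an increasing piecewise affine bijection or $g=|\cdot|$.
\end{enumerate}
The same holds with the coordinates exchanged.

We claim that, given disjoint compact intervals $I_1<\dots<I_m$ and strictly increasing affine functions $g_1,\dots,g_m$, there is an admissible map $(\xi,\zeta)\mapsto(g(\xi),\zeta)$ with $g=g_j$ on each $I_j$. After a translation, we may assume that all $g_j(I_j)$ lie in $[0,R]$ for some $R>0$. First use (b) to send $\xi\in I_j$ to $g_j(\xi)+2Rj$. Then apply $m$ times the function $\xi\mapsto\big|R-|\xi-R|\big|$, which is the identity on $[0,R]$ and subtracts $2R$ on $\left[2R,+\infty\right[$. This proves the claim.

Now let $(\xi,\zeta)$ lie in the rectangle of a nonhalting configuration. Apply (a) with a function $g$ that equals $0$ on $[0,\frac12]$ and $3(\bar q+1)$ on $[1,2]$. The new first coordinate $\xi$ lies in one of the intervals $3q+[0,\frac12]$ and $3q+[1,2]$, where $0\leq q\leq\bar q$, or in one of their translates by $3(\bar q+1)$. Call these disjoint intervals $I_1<\dots<I_m$. The index $j$ with $\xi\in I_j$ determines the state and both zero tests, and hence the move. The desired image is therefore $(g_j(\xi),h_j(\zeta))$, where $g_j$ and $h_j$ are affine with slopes in $\{\frac14,1,4\}$. Use (a), with the coordinates exchanged, to add $3j$ to $\zeta$ when $\xi\in I_j$. Finally, apply the claim to the first coordinate with the functions $g_j$ on $I_j$, and to the second with the functions $h_j(\cdot-3j)$ on $[3j,3j+2]$.
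\end{proof}

\begin{theorem}[convergence and halting]
\label{t:main}
There exist a polytope $A\subseteq\RR^4$ with real algebraic vertices and $A\cap B=\{b_2\}$, an undecidable set $\mathcal H\subseteq\NN$, distinct rational points $y_0,\dots,y_{N-1}$ with $N\geq2$, and a rational $\mu>0$ with the following property. For each $m\in\NN$, the point
\begin{equation}
\label{e:start}
y_0+\mu\,(3\cdot4^{-m},\ 3,\ 2,\ 0)
\end{equation}
has an open neighbourhood $U_m$ such that every DR sequence starting in $U_m$ is tie-free and behaves as follows.
\begin{enumerate}
\item\label{t:main_halt} If $m\in\mathcal H$, then $(x_n)_\nnn$ converges finitely to a point whose shadow is the solution $b_2$.
\item\label{t:main_run} If $m\notin\mathcal H$, then $x_n-y_{n\bmod N}\to0$, the sequence takes infinitely many values, and none of its shadows lies in $A\cap B$.
\end{enumerate}
\end{theorem}
\begin{proof}
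Take the machine of Fact~\ref{f:minsky} and let $\mathcal H$ be its halting set. Let $F$ be the network of Lemma~\ref{l:machine}, and apply Theorem~\ref{t:realize}. Some move of the machine decreases a counter, for otherwise $\mathcal H$ would be decidable. On a corresponding rectangle, $F$ stretches one direction by the factor $4$. Since $\rho F$ is nonexpansive, $\rho\leq\frac14$. Define the open set
\begin{equation}
U_m:=\menge{y_0+\lambda(z+\theta e_4)}{z\in Z(0,m,0),\ |\theta|<1,\ 0<\lambda<r/4}.
\end{equation}
It lies within distance $r$ of $y_0$, and it contains the point \eqref{e:start} if we fix a rational $\mu\in\left]0,r/8\right[$.

Let $x_0=y_0+\lambda(z+\theta e_4)\in U_m$. By Theorem~\ref{t:realize}\ref{t:realize_go} and induction, if the machine makes at least $j\geq1$ moves from $(0,m,0)$, then
\begin{equation}
\label{e:run}
x_{jN}=y_0+\lambda\rho^jF^j(z)\quad\text{and}\quad\|x_{jN}-y_0\|<r,
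\end{equation}
where $F^j(z)$ lies in the rectangle of the configuration reached after $j$ moves. If this configuration is halting, then Theorem~\ref{t:realize}\ref{t:realize_stop} applies at $x_{jN}$, which proves \ref{t:main_halt}.

If the machine never halts, then \eqref{e:run} holds for all $j\geq1$. The rectangles are uniformly bounded, so $x_{jN}\to y_0$. The third coordinates $\lambda\rho^j$ of these points are pairwise distinct. The remaining assertions of \ref{t:main_run} follow from Theorem~\ref{t:realize}\ref{t:realize_go}.
\end{proof}

\begin{corollary}
\label{c:undecidable}
Let $A$ be as in Theorem~\ref{t:main}, and consider rational starting points whose DR sequence is tie-free.
\begin{enumerate}
\item Each of the following properties is undecidable: the sequence converges; the sequence is eventually periodic; some shadow lies in $A\cap B$.
\item No computable function of the starting point bounds the first $n$ with $P_Ax_n\in A\cap B$ in all cases where such an $n$ exists.
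\end{enumerate}
\end{corollary}
\begin{proof}
For the starting point \eqref{e:start}, each of the three properties is equivalent to $m\in\mathcal H$. If $P_Ax_n=b_2$, then the machine halts within $n/N$ moves by Theorem~\ref{t:realize}\ref{t:realize_go}. A computable bound on $n$ would therefore decide $\mathcal H$.
\end{proof}

\begin{remark}
We add two comments on the scope of these results.
\begin{enumerate}
\item A feasibility problem with two candidates is trivial, and the corollary is a statement about the algorithm. An implementation that also tests the selected point $b_{k(n)}$ for membership in $A$ would stop during the first turn around the cycle. One more point defeats this test too. Let $b_3:=(7,\frac32)\in\Pi$. The limiting values in the proof of Proposition~\ref{p:clock} show that we may also require
\begin{equation}
\scal{\nu_i}{b_3-a_i}<0,\quad\scal{a_i}{e_1}<1,\quad\scal{a_i-\nu_i}{e_2}<\tfrac34,\quad\|\nu_0+b_2-b_3\|<\tfrac34.
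\end{equation}
Use $b_3$ in place of $b_2$ in \eqref{e:A}, and take $B=\{b_1,b_2,b_3\}$. For small $\tau$ and $r$, we have $A\cap B=\{b_3\}$, and $b_3$ is never selected near the cycle. The step that leaves the cycle ends at distance less than $\frac34$ from $b_3$, where the proof of Lemma~\ref{l:capture} applies to $b_3$. It is thus undecidable whether the solution is ever selected.
\item The sequences in Theorems~\ref{t:chaos} and \ref{t:main} meet no ties, and they start in open sets. However, both constructions use a nearby cycle through an exact tie. We make no claim of stability under perturbations of $A$ and $B$, or under rounding errors.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{s:conclusion}

The regular behaviour found in \cite{BDL19} depends on the hyperplane as well as on the doubleton. For a polytope in $\RR^3$, integer data guarantee neither cycling nor limiting frequencies, and three is the least dimension in which tie-free itineraries from a bounded set can be exponentially numerous. For a polytope in $\RR^4$ with algebraic vertices, cycling and convergence can be undecidable. We have not determined whether undecidability already occurs in $\RR^3$, or whether the polytope in Theorem~\ref{t:main} can be given rational vertices.

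\end{document}
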